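\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbf R}
\newcommand{\symm}{\mathbf S}
\newcommand{\idm}{\mathbf I}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\Tr}{\mathop{\mathbf{Tr}}}
\newcommand{\Card}{\mathop{\mathbf{Card}}}
\newcommand{\diag}{\mathop{\mathbf{diag}}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\sn}[1]{[\![#1]\!]}

\title{The Limits of Convex Relaxations for Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, on i.i.d.\ Gaussian designs with $n$ observations and $p$ variables, semidefinite lower bounds for subset selection collapse once the cardinality $k$ passes $\sqrt n$. If $\min\{k^2,p\}\ge n^{1+\delta}$, any relaxation of size at most $\exp(n^{\delta/25})$ returns, with high probability, a bound smaller than any fixed inverse polynomial. This holds for all standardized responses at once, including those whose optimal value is of order $n$. We deduce that branch-and-bound with arbitrary polynomial size relaxations and arbitrary variable selection rules visits $\binom pk^{1-o(1)}$ nodes. The threshold $\sqrt n$ is tight in the exponent: slightly below it, $2k+1$ nodes suffice in the sparse linear model. No complexity assumption is used.
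\end{abstract}

\section{Introduction}
We ask how good a tractable lower bound for subset selection can be. For a design $X\in\reals^{n\times p}$ and a response $y\in\reals^n$, the quantity to be bounded is
\begin{equation}\label{eq:subsel}
\begin{array}{rll}
\psi(k)=&\mbox{minimize} & \|y-Xw\|_2^2\\
&\mbox{subject to} & \Card(w)\le k,
\end{array}
\end{equation}
where $w\in\reals^p$. Exact solvers use branch-and-bound \citep{FW74}. They often find the optimum quickly and spend most of their time proving optimality \citep{BKM16}. \citet{BAA10} derived lower bounds on $\psi(k)$ from the sparse eigenvalue relaxation of \citet{AEJL07}, and measured the resulting speedup over complete enumeration on small Gaussian designs. Many other relaxations have followed \citep{DCL15,AG19,CL26}. This raises the question of what the best possible relaxation would achieve on such designs.

Earlier negative results are of three kinds. The first concerns specific relaxations. \citet{KNV15}, \citet{MW15} and \citet{PR20} prove gaps for the largest sparse eigenvalue of a Wishart matrix, at increasing levels of the sum-of-squares hierarchy, and \citet{GJJPR20} treat Boolean vectors in random subspaces. The second kind is conditional. \citet{WBP16}, \citet{DKWB21} and \citet{BDT24} give evidence for a barrier at $k\approx\sqrt n$ in certifying restricted isometry and in sparse prediction. \citet{GV21} derive the worst-case optimality of enumeration for~\eqref{eq:subsel} from the weighted clique hypothesis, which has since been refuted \citep{AV26}. The third kind covers all small semidefinite programs \citep{LRS15,OAI26,KL26} or general branching trees with linear programming bounds \citep{DDM23}, but for combinatorial problems such as constraint satisfaction, matching and packing.

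Our first contribution, Theorem~\ref{th:main}, shows that beyond the square root threshold every semidefinite relaxation of~\eqref{eq:subsel}, up to a stretched exponential size, is practically no better than the bound $\psi(k)\ge0$. The failure probability is small enough to treat exponentially many subproblems together. This gives our second contribution, Theorem~\ref{th:bb}: branch-and-bound does not improve the exponent of complete enumeration. Finally, Proposition~\ref{p:tight} shows that a small strengthening of the relaxation of \citet{BAA10} succeeds below the threshold.

We build feasible points of the relaxation by pseudo-calibration \citep{BHKKMP19} from a planted model that is hard to detect, as in \citet{BKW20}. Three difficulties arise. First, positivity must be proved for an unknown matrix inequality. We do this by adapting the conjugation argument of \citet{CT73} to the Hermite degree. Second, a constant factor gap for sparse eigenvalues is not enough: the relaxation has to accept an almost exact solution of $Xw=y$, a property that adding noise to $X$ destroys. We therefore plant repeatedly, each time cancelling the previous residual with fresh columns, although that residual exists only under a signed measure. Third, we need a failure probability almost exponential in $p$. We obtain it from Gaussian isoperimetry inside each step, and the next step cancels the error this creates.

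Section~\ref{s:relax} defines relaxations and states the main result. Section~\ref{s:pos} proves the positivity criterion, and Section~\ref{s:sols} constructs the feasible points. Section~\ref{s:bb} treats branch-and-bound and Section~\ref{s:tight} proves the converse.

\subsection*{Notations}
We write $\symm_N$ and $\symm_N^+$ for symmetric and positive semidefinite matrices of size $N$. For vectors, matrices and tensors alike, $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\langle\cdot,\cdot\rangle$ are taken entrywise. A matrix is Gaussian if its entries are i.i.d.\ $\mathcal N(0,1)$. For a function $\varphi$ of a Gaussian matrix $G$, we let $\|\varphi\|_{L^2}^2=\E\|\varphi(G)\|_2^2$, and $\nabla^j\varphi$ is the full tensor of derivatives of order $j$. A \emph{functional} on a finite set $\Omega$ is a linear map $\ell:\reals^\Omega\to\reals$, that is, a signed measure. It is applied entrywise to tensor valued functions.

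\section{Relaxations \& Their Bounds}\label{s:relax}
We scale the response so that $\|y\|_2^2\le n$. The objective in~\eqref{eq:subsel} equals $f(w,ww^T)$, where
\[
f(w,W)=y^Ty-2y^TXw+\Tr(X^TXW).
\]
A \emph{relaxation of size $N$} for cardinality $k$ is a set
\[
\cK=\{(w,W)\in\reals^p\times\symm_p:\ \mathcal M(w,W,v)\succeq0\mbox{ for some }v\}
\]
that contains $(w,ww^T)$ whenever $\Card(w)\le k$ and $\|w\|_\infty\le1$. Here $\mathcal M$ is an affine map into $\symm_N$ which does not depend on $(X,y)$. Its coefficients and the number of auxiliary variables $v$ are unrestricted. The bound produced by $\cK$ is
\[
\psi_\cK(X,y)=\inf_{(w,W)\in\cK}f(w,W).
\]
Every relaxation valid for all $k$-sparse vectors qualifies, and so do ``big-$M$'' formulations with $M\ge1$. Examples include the optimal perspective and rank-one relaxations \citep{DCL15,AG19} and the moment hierarchy for the constraints $u_i^2=u_i$, $w_i=u_iw_i$, $\sum_iu_i\le k$.

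The bound of \citet{BAA10} is covered too. It concludes that $\psi(k)\ge y^Ty-\rho$, for $\rho\ge0$, when $\Tr(X^T(yy^T-\rho\idm)XZ)\le0$ for all $Z\succeq0$ with $\Tr Z=1$ and $\|Z\|_1\le k$. Consider
\begin{equation}\label{eq:basic}
\cK=\{(w,W):\ W\succeq ww^T,\ \|W\|_1\le k\Tr W\},
\end{equation}
which has size $O(p^2)$. If $\rho$ passes the test, $(w,W)\in\cK$ and $a=\Tr(X^TXW)$, then $(y^TXw)^2\le\rho a$. Hence $f(w,W)\ge y^Ty-2\sqrt{\rho a}+a\ge y^Ty-\rho$, so $\psi_\cK$ is at least as large as their bound.

\begin{theorem}\label{th:main}
Fix $\delta\in(0,1)$ and $A\ge1$, and let $n$ be large enough in terms of $\delta$ and $A$. Suppose $\min\{k^2,p\}\ge n^{1+\delta}$ and let $\cK$ be a relaxation for cardinality $k$ of size at most $\exp(n^{\delta/25})$. If $X\in\reals^{n\times p}$ is Gaussian, then with probability at least $1-\exp(-p/n^\delta)$,
\[
\psi_\cK(X,y)\le n^{-A}\qquad\mbox{for every }y\in\reals^n\mbox{ with }\|y\|_2^2\le n.
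\]
\end{theorem}

For comparison, take $y=Xw^\star+e$ with $\Card(w^\star)\le k$ and independent noise $e\sim\mathcal N(0,\sigma^2\idm)$. Then $\psi(k)$ is at least the smallest squared distance from $e$ to the span of $2k$ columns. When $k\log p=o(n)$, a $\chi^2$ tail bound and a union bound give $\psi(k)=(1+o(1))\sigma^2n$ with high probability.

The proof uses only one property of $\cK$. Let $\mathcal W$ be a finite set of vectors with $\Card(w)\le k$ and $\|w\|_\infty\le1$. For each $w\in\mathcal W$ choose $v(w)$ such that $V(w)=\mathcal M(w,ww^T,v(w))\succeq0$. Since $\mathcal M$ is affine, every functional $\ell$ on $\mathcal W$ satisfies
\begin{equation}\label{eq:feas}
\ell(1)=1,\ \ \ell(V)\succeq0\quad\Longrightarrow\quad(\ell(w),\ell(ww^T))\in\cK\ \mbox{ and }\ \psi_\cK(X,y)\le\ell(\|y-Xw\|_2^2).
\end{equation}
We will normalize such maps $V$ by the optimal design argument of \citet{KW60}. A related rescaling appears in \citet{BDP15}.

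\begin{lemma}\label{l:norm}
Let $\Omega$ be finite and $V:\Omega\to\symm_N^+$. There are $1\le N'\le N$, a map $V':\Omega\to\symm_{N'}^+$ and a probability measure $\mu$ on $\Omega$ such that $\E_\mu V'=\idm$, $V'\preceq N'\idm$ on $\Omega$, and $\ell(V')\succeq0$ implies $\ell(V)\succeq0$.
\end{lemma}
\begin{proof}
If $V=0$, take $V'=1$. Otherwise restrict all matrices to the range of $\sum_\omega V(\omega)$, of dimension $N'$. Let $\mu$ maximize $\log\det\E_\mu V$ and put $S=\E_\mu V$. Differentiating towards the point mass at $\omega$ gives $\Tr(S^{-1}V(\omega))\le N'$. Take $V'=S^{-1/2}VS^{-1/2}$.
\end{proof}

\section{Positivity}\label{s:pos}
We now give a condition under which a matrix polynomial in Gaussian variables is almost positive semidefinite at most points. Its useful feature is that the required degree $R$ grows only logarithmically with the accuracy $1/\eta$.

Let $\mathcal P_R$ be the space of $\reals^N$-valued polynomials of degree at most $R$ in a Gaussian matrix $G$, with the $L^2$ inner product. Given $s>0$, let $\Gamma$ be the self-adjoint operator that multiplies the Hermite component of degree $j$ by $e^{sj}$.

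\begin{proposition}\label{p:ct}
Let $\Lambda(G)\in\symm_N$ be a polynomial of degree at most $D\le R$, and let $K,\eta>0$. Suppose that for all $\varphi\in\mathcal P_R$,
\begin{equation}\label{eq:ct}
\|\Lambda\varphi\|_{L^2}\le K\|\varphi\|_{L^2}\qquad\mbox{and}\qquad\E\big[(\Gamma\varphi)^T\Lambda\,(\Gamma^{-1}\varphi)\big]\ge-\eta\|\varphi\|_{L^2}^2.
\end{equation}
Then $\Prob[\lambda_{\min}(\Lambda(G))\le-2\eta]\le2NK\eta^{-1}e^{-s(R-D)}$.
\end{proposition}
\begin{proof}
Let $\Pi$ be the orthogonal projection on $\mathcal P_R$. On $\mathcal P_R$ define
\[
H=\Gamma\Pi\Lambda\Gamma^{-1}\qquad\mbox{and}\qquad Q=(\idm-\Pi)\Lambda\Gamma^{-1}.
\]
The operator $Q$ vanishes on polynomials of degree at most $R-D$, so its norm is at most $q=Ke^{-s(R-D)}$. For $\lambda\ge2\eta$, condition~\eqref{eq:ct} gives $\langle\varphi,(H+\lambda)\varphi\rangle_{L^2}\ge(\lambda/2)\|\varphi\|_{L^2}^2$. Thus $H+\lambda$ has an inverse of norm at most $2/\lambda$.

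View the basis vector $e_i\in\reals^N$ as a constant polynomial, so that $\Gamma e_i=e_i$, and set $\varphi_{i,\lambda}=\Gamma^{-1}(H+\lambda)^{-1}e_i$. Then $\Pi(\Lambda+\lambda)\varphi_{i,\lambda}=e_i$, which gives the polynomial identity
\begin{equation}\label{eq:inv}
(\Lambda+\lambda)\varphi_{i,\lambda}=e_i+r_{i,\lambda},\qquad r_{i,\lambda}=Q(H+\lambda)^{-1}e_i.
\end{equation}
The coefficients of $r_{i,\lambda}$ tend to zero as $\lambda\to\infty$, and $\|\partial_\lambda r_{i,\lambda}\|_{L^2}\le4q/\lambda^2$. Therefore
\[
\E\sup_{\lambda\ge2\eta}\|r_{i,\lambda}(G)\|_2\le\int_{2\eta}^\infty\frac{4q}{\lambda^2}\,d\lambda=\frac{2q}\eta.
\]
Suppose $\Lambda(G)$ has a unit eigenvector $v$ with eigenvalue $-\lambda\le-2\eta$. Multiplying~\eqref{eq:inv} by $v^T$ gives $v^Tr_{i,\lambda}(G)=-v_i$, hence $\sum_i\|r_{i,\lambda}(G)\|_2\ge\|v\|_1\ge1$. Markov's inequality concludes the proof.
\end{proof}

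In our application, conjugation by $\Gamma$ rescales the strength $t$ of a planted signal. The next lemma shows that this is harmless when $t$ is averaged over an interval.

\begin{lemma}\label{l:dil}
Let $u(t)$ be a polynomial of degree at most $D$, where $D\ge1$, with values in a real vector space carrying a positive semidefinite symmetric bilinear form $[\cdot,\cdot]$. Let $t$ be uniform on $[T,T+1]$ with $T\ge0$, and let $s=1/(16(T+1)D^2)$. Then $\E_t[u(e^st),u(e^{-s}t)]\ge0$.
\end{lemma}
\begin{proof}
After a quotient we may assume that the space is Euclidean. Write $\|u\|^2=\E_t[u(t),u(t)]$. On an interval of length one, the derivative of the $j$th orthonormal Legendre polynomial has squared norm $2j(j+1)(2j+1)\le12j^3$. Summing over $j\le D$ shows that $d/dt$ has norm at most $4D^2$ on scalar polynomials of degree at most $D$, hence also on vector valued ones. So $J=t\,d/dt$ preserves this space and has norm at most $4(T+1)D^2$. Since $u(e^{\pm s}t)=(e^{\pm sJ}u)(t)$, both dilations are within $(e^{1/4}-1)\|u\|\le0.3\|u\|$ of $u$. Their inner product is at least $(1-0.6-0.09)\|u\|^2\ge0$.
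\end{proof}

\section{Spurious Solutions}\label{s:sols}
In this section we construct the functional required in~\eqref{eq:feas}. Implicit constants and the meaning of ``$n$ large'' depend only on $\delta$ and $A$.

\subsection{Randomization}
We use the parameters
\[
T=n^{\delta/25},\quad m=\Big\lceil\frac{25(A+2)}\delta\Big\rceil,\quad\kappa=\lceil T^{12}\sqrt n\rceil,\quad R=\lceil T^5\rceil,\quad\beta=\frac\kappa{T^6},\quad B_i=100^i\frac{\sqrt\kappa}{T^5}.
\]
For $n$ large we have $m\kappa\le k$ and $m\kappa^2+1\le n^{1+\delta}\le\min\{p,n^2\}$.

Split $\kappa^2$ coordinates into $\kappa$ groups of size $\kappa$. Let $\cX\subset\reals^{\kappa^2}$ be the set of unit vectors having exactly one nonzero entry, equal to $\pm\kappa^{-1/2}$, in each group. If $x,x'$ are independent and uniform on $\cX$, then $\kappa|\langle x,x'\rangle|$ is bounded by a binomial variable of mean one. The $r$th moment of this variable is at most the number of partitions of a set of size $r$, so
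\begin{equation}\label{eq:overlap}
\E|\langle x,x'\rangle|^r\le r!/\kappa^r.
\end{equation}

The construction imitates the following planted model. Given a residual $b\in\reals^n$, let the next block of columns be $Y=G-t\,bx^T$, with $G$ Gaussian, $x\in\cX$ and $t\in[T,T+1]$. Then
\[
b+T^{-1}Yx=T^{-1}\big(Gx+(T-t)b\big),
\]
so $\kappa$ new variables shrink a residual of the size of $Gx$ by a factor of about $T$. The planting stays hidden as long as the moment tensors of $b$ are small, which motivates the next definition.

A \emph{state of level $i$ and order $d$} is a pair $(\ell,b)$, where $\ell$ is a functional on $\cX^i$ and $b(\omega)\in\reals^n$ is an affine function of $\omega\in\cX^i\subset\reals^{i\kappa^2}$, such that
\begin{equation}\label{eq:state}
\ell(1)=1,\qquad\|\ell(b^{\otimes r})\|_2\le B_i^r\quad(1\le r\le d),\qquad\max_{\omega\in\cX^i}\|b(\omega)\|_2\le n^{i+3}.
\end{equation}

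\subsection{One refinement step}
In the next statement, it is essential that $V^-$ does not depend on the state, since the state will depend on the data.

\begin{proposition}\label{p:step}
Let $C=5\lceil25(m+5)/\delta\rceil$ and let $n$ be large. Take integers $0\le i<m$ and $d\in[T,T\log n]$, and a map $V:\cX^{i+1}\to\symm_N^+$ with $N\le n^d$. There is a map $V^-:\cX^i\to\symm_{N^-}^+$, with $N^-\le n^{Cd}$, that has the following property.

Let $(\ell,b)$ be any state of level $i$ and order $Cd$ with $\ell(V^-)\succeq0$. Let $Y\in\reals^{n\times\kappa^2}$ be Gaussian and put $b^+(\omega,x)=Yx+Tb(\omega)$. With probability at least $1-e^{-\beta^2/2}$, there is a functional $\ell^+$ such that $(\ell^+,b^+)$ is a state of level $i+1$ and order $d$, and $\ell^+(V)\succeq0$.
\end{proposition}
\begin{proof}
Put $B=B_i$, $D=Cd/5$ and $\eta=n^dT^{-D}$. Then $3d\le D=O(T\log n)$, $D\le R$ and $\eta\le n^{-(m+4)d}$. By Lemma~\ref{l:norm} we may assume that $V\preceq N\idm$ and that $\E_\mu V=\idm$ for a probability measure $\mu$ on $\cX^{i+1}$.

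\medskip\noindent\emph{Step 1: the map $V^-$ and a seminorm.}
Let $\zeta(\omega,x)$ list the monomials of degree at most $2D$ in $(\omega,x)$. There are at most $n^{4D}$ of them. Define
\[
V^-(\omega)=\E_x\left[\begin{pmatrix}V(\omega,x)&0\\0&N\idm-V(\omega,x)\end{pmatrix}\otimes\zeta(\omega,x)\zeta(\omega,x)^T\right]\succeq0,
\]
which has size at most $2n^{d+4D}\le n^{Cd}$. Now fix $(\ell,b)$ as in the statement and write $\bar\ell(\cdot)=\ell(\E_x[\cdot])$. The condition $\ell(V^-)\succeq0$ says that
\begin{equation}\label{eq:sandwich}
0\le\bar\ell(u^TVu)\le N\,\bar\ell(u^Tu)
\end{equation}
for all $\reals^N$-valued polynomials $u(\omega,x)$ of degree at most $2D$. In particular, $(u,v)\mapsto\bar\ell(uv)$ is positive semidefinite on scalar polynomials of that degree, and defines a Euclidean space after a quotient.

For a tensor valued polynomial $u$ of degree at most $2D$, set $\sn u=\|\bar\ell(u\otimes u)\|_2^{1/2}$. This is the Schatten 4-norm of the linear map $a\mapsto\langle a,u\rangle$ into that space. It is therefore a seminorm, and
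\begin{equation}\label{eq:sn}
\bar\ell(\langle a,u\rangle^2)\le\|a\|_2^2\,\sn u^2,\qquad\|\bar\ell(u\otimes v)\|_2\le\sn u\,\sn v,
\end{equation}
the second bound being H\"older's inequality for Schatten norms. The seminorm is unchanged by permuting tensor indices. If $u$ depends only on $\omega$ and $v$ only on $x$, then $\sn{u\otimes v}=\sn u\sn v$ and $\sn v^4=\E\langle v(x),v(x')\rangle^2$.

Let $h=-b(\omega)x^T$, a polynomial of degree at most two. For $j\le D$, \eqref{eq:state} gives $\sn{b^{\otimes j}}\le B^j$, and~\eqref{eq:overlap} gives $\sn{x^{\otimes j}}\le(2/\kappa)^{j/2}\sqrt{j!}$. Let $G\in\reals^{n\times\kappa^2}$ be Gaussian. If $\varphi(G)$ is a tensor valued polynomial of degree at most $2R$, its Hermite expansion shows that $\|\nabla^j\varphi\|_{L^2}^2\le(2R)^j\|\varphi\|_{L^2}^2$. Hence, for $0\le t\le T+1$ and $j\le D$,
\begin{equation}\label{eq:key}
\frac{t^j}{j!}\,\sn{h^{\otimes j}}\,\|\nabla^j\varphi\|_{L^2}\le\Big(2(T+1)B\sqrt{R/\kappa}\Big)^j\|\varphi\|_{L^2}\le(2T)^{-j}\|\varphi\|_{L^2},
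\end{equation}
because the quantity in parentheses is $O(T^{-3/2})$.

\medskip\noindent\emph{Step 2: the candidate functional.}
Let $t$ be uniform on $[T,T+1]$. Write $\Delta_j=\partial_h^j/j!$, where $\partial_h$ differentiates in $G$ along $h$. Let $L(G,\omega,x)$ be the Taylor polynomial of degree $D$ in $t$ of $\exp(t\langle h,G\rangle-t^2\|h\|_2^2/2)$, averaged over $t$. It has degree at most $D$ in $G$. The exponential is the density of $G+th$ with respect to $G$. Comparing Taylor coefficients and using Leibniz's rule, we get for fixed $(\omega,x)$ and all polynomials $F,\varphi$ in $G$,
\begin{equation}\label{eq:leib}
\E_G\big[L\,\langle F,\varphi\rangle\big]=\E_t\sum_{a+j\le D}t^{a+j}\,\E_G\langle\Delta_aF,\Delta_j\varphi\rangle.
\end{equation}
Define the functional $\ell_G(u)=\bar\ell(Lu)$ on $\cX^{i+1}$, and the matrix polynomial $\Lambda(G)=\ell_G(V)$.

\medskip\noindent\emph{Step 3: positivity.}
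Let $[u,v]=\E_G\bar\ell(u^TVv)$, for $\reals^N$-valued polynomials in $(G,\omega,x)$ of degree at most $2D$ in $(\omega,x)$. This form is positive semidefinite by~\eqref{eq:sandwich}. For $\varphi,\varphi'\in\mathcal P_{2R}$, equations \eqref{eq:sandwich}--\eqref{eq:leib} give
\begin{equation}\label{eq:form}
\E[\varphi'^T\Lambda\varphi]=\E_t\sum_{a+j\le D}t^{a+j}[\Delta_a\varphi',\Delta_j\varphi],\qquad t^j[\Delta_j\varphi,\Delta_j\varphi]^{1/2}\le\sqrt N(2T)^{-j}\|\varphi\|_{L^2}.
\end{equation}
For $\varphi\in\mathcal P_R$, the choice $\varphi'=\Lambda\varphi$ and the Cauchy--Schwarz inequality yield $\|\Lambda\varphi\|_{L^2}\le4N\|\varphi\|_{L^2}$.

Take $s$ as in Lemma~\ref{l:dil}. Since $\Delta_j$ lowers the Hermite degree by $j$, we have $\Delta_j\Gamma^{\pm1}=e^{\pm sj}\Gamma^{\pm1}\Delta_j$. Since $\Gamma$ is self-adjoint and acts only on $G$, we also have $[\Gamma u,\Gamma^{-1}v]=[u,v]$. Therefore
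\[
\E\big[(\Gamma\varphi)^T\Lambda(\Gamma^{-1}\varphi)\big]=\E_t\sum_{a+j\le D}(e^st)^a(e^{-s}t)^j[\Delta_a\varphi,\Delta_j\varphi].
\]
If we extend the sum to all $a,j\le D$, the right side becomes nonnegative, by Lemma~\ref{l:dil} applied to $u(t)=\sum_{j\le D}t^j\Delta_j\varphi$. By~\eqref{eq:form} and $e^{sD}\le2$, the added terms have total absolute value at most
\[
2N\sum_{a+j>D}(2T)^{-a-j}\|\varphi\|_{L^2}^2\le8NT^{-D-1}\|\varphi\|_{L^2}^2\le\eta\|\varphi\|_{L^2}^2.
\]
Proposition~\ref{p:ct} now gives
\begin{equation}\label{eq:good1}
\Prob[\lambda_{\min}(\Lambda(G))\le-2\eta]\le8n^dT^De^{-s(R-D)}=o(1),
\end{equation}
because $s(R-D)=\Omega(T^2/\log^2n)$ while $\log(n^dT^D)=O(T\log^2n)$.

\medskip\noindent\emph{Step 4: moments.}
We control the new residual together with a multiple of $x$. Set
\[
g=(Gx,\beta x),\qquad\tilde b=(b,0),\qquad z=g+T\tilde b\ \in\reals^{n+\kappa^2}.
\]
Given $x,x'$ with $c=\langle x,x'\rangle$, the product $\langle g(x),g(x')\rangle$ has the law of $c(\|\xi\|_2^2+\beta^2)+\sqrt{1-c^2}\langle\xi,\xi'\rangle$, where $\xi,\xi'$ are independent Gaussian vectors in $\reals^n$. For $1\le j\le d$, by~\eqref{eq:overlap} and the moments of the $\chi^2$ law, its $L^{2j}$ norm over $(G,x,x')$ is at most
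\[
\frac{2j}\kappa(n+4j+\beta^2)+\sqrt{2j(n+2j)}=O(d\kappa T^{-12})\le B^2.
\]
Thus $\E_G\sn{g^{\otimes j}}^4\le B^{4j}$. For fixed $G$, the vector $g$ depends only on $x$, and $\tilde b$ depends only on $\omega$. So any tensor product $P$ of $r\le d$ factors, each equal to $g$ or $\tilde b$, satisfies $(\E_G\sn P^2)^{1/2}\le B^r$.

Fix $1\le r\le d$, and let $F=z^{\otimes r}$ and $F_{j,t}=\sum_{a\le D-j}t^a\Delta_aF$. As $\|x\|_2=1$, we have $\partial_hz=-\tilde b$. Hence $F_{j,t}$ consists of the terms of degree at most $D-j$ in $t$ in the expansion of $(g+T\tilde b-t\tilde b)^{\otimes r}$. If $j\le D-r$, no term is missing, and $|T-t|\le1$ gives $(\E_G\sn{F_{j,t}}^2)^{1/2}\le(2B)^r$. If $j>D-r$, then $j\ge2r$, and the triangle inequality gives the bound $((2T+2)B)^r\le(2B)^rT^j$. In both cases,
\[
\big(\E_G\sn{F_{j,t}}^2\big)^{1/2}\le(2B)^rT^j.
\]
The tensor $\varphi(G)=\ell_G(F)$ is a polynomial of degree at most $D+r\le2R$. By \eqref{eq:leib}, \eqref{eq:sn}, the Cauchy--Schwarz inequality in $G$ and~\eqref{eq:key},
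\[
\|\varphi\|_{L^2}^2=\E_t\sum_{j\le D}\frac{t^j}{j!}\,\E_G\big\langle\bar\ell(F_{j,t}\otimes h^{\otimes j}),\nabla^j\varphi\big\rangle\le\sum_{j\le D}(2B)^rT^j(2T)^{-j}\|\varphi\|_{L^2}.
\]
So $\|\varphi\|_{L^2}\le2(2B)^r$, and
\begin{equation}\label{eq:good2}
\Prob\big[\|\ell_G(z^{\otimes r})\|_2>(20B)^r\mbox{ for some }1\le r\le d\big]\le\sum_{r\ge1}4\cdot100^{-r}<0.05.
\end{equation}
The same computation with $F=1$ and $\varphi=\ell_G(1)-1$ involves only the terms $j\ge1$, and gives $\|\ell_G(1)-1\|_{L^2}\le1/T$.

\medskip\noindent\emph{Step 5: concentration.}
Let $\mathcal G$ be the closed set of matrices $G$ satisfying
\[
\Lambda(G)\succeq-2\eta\idm,\qquad\ell_G(1)\ge\tfrac12,\qquad\|G\|_2\le n^2,\qquad\|\ell_G(z^{\otimes r})\|_2\le(20B)^r\quad(1\le r\le d).
\]
By \eqref{eq:good1}, \eqref{eq:good2}, the bound on $\ell_G(1)-1$ and $\E\|G\|_2^2\le n^3$, it has Gaussian measure at least $1/2$. By Gaussian isoperimetry \citep{B75}, $Y$ lies within Euclidean distance $\beta$ of such a set with probability at least $1-e^{-\beta^2/2}$. In that event, choose $G\in\mathcal G$ with $\|Y-G\|_2\le\beta$ and define
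\[
\ell^+=\frac{\ell_G+2\eta\,\E_\mu}{\ell_G(1)+2\eta}.
\]
Then $\ell^+(1)=1$ and $\ell^+(V)\succeq0$. On $\cX^{i+1}$ we have $\|z\|_2\le n^2+\beta+Tn^{i+3}\le n^{i+4}/2$, so $2\eta\|z\|_2^r\le1$ for $r\le d$. It follows that
\[
\|\ell^+(z^{\otimes r})\|_2\le2\big((20B)^r+1\big)\le(50B)^r\qquad(1\le r\le d).
\]
Finally, $b^+$ is the image of $z$ under the matrix $\big(\idm,\ (Y-G)/\beta\big)$, whose operator norm is at most $\sqrt2$. This gives $\|\ell^+((b^+)^{\otimes r})\|_2\le(100B)^r=B_{i+1}^r$ and $\|b^+\|_2\le n^{i+4}$, as required.
\end{proof}

\subsection{Iterating the step}
We now define the matrix constraints backwards, before seeing the data, and then build the functionals forwards.

\begin{proposition}\label{p:iter}
Let $\delta,A,n,k,p$ and $X$ be as in Theorem~\ref{th:main}. There is a finite set $\mathcal W\subset\reals^p$ of vectors with $\Card(w)\le k$, $\|w\|_\infty\le1$ and a common Euclidean norm at least one, with the following property. For each $V:\mathcal W\to\symm_N^+$ with $N\le e^T$, with probability at least $1-\exp(-p/n^\delta)$, every $y$ with $\|y\|_2^2\le n$ admits a functional $\ell$ on $\mathcal W$ such that
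\[
\ell(1)=1,\qquad\ell(V)\succeq0,\qquad\ell(\|y-Xw\|_2^2)\le n^{-A}.
\]
\end{proposition}
\begin{proof}
Choose $\lfloor p/(m\kappa^2)\rfloor\ge p/(2m\kappa^2)$ disjoint batches of columns, each made of $m$ blocks of size $\kappa^2$. Let $\mathcal W$ consist of the vectors supported on one batch and equal there to
\[
w(\omega)=\frac{\sqrt n}{B_0}\big(T^{-1}x_1,\ldots,T^{-m}x_m\big),\qquad\omega=(x_1,\ldots,x_m)\in\cX^m.
\]
They have cardinality $m\kappa\le k$ and entries bounded by $\sqrt nT^4/\kappa\le1$. Their common norm is at least $T^4\sqrt{n/\kappa}\ge1$.

Fix $y$ and one batch, with blocks $Y_1,\ldots,Y_m$. Put $V_m(\omega)=V(w(\omega))$ and $d_i=C^{m-i}\lceil T\rceil$, so that $T\le d_i\le T\log n$. For $i=m-1,\ldots,0$, let $V_i=V_{i+1}^-$ be given by Proposition~\ref{p:step} with $d=d_{i+1}$. Each $V_i$ has size at most $n^{d_i}$ and is independent of $X$.

The set $\cX^0$ is a single point. Let $\ell_0$ be evaluation at that point and let $b_0=-B_0y/\sqrt n$. This is a state of level zero and order $d_0$, and $\ell_0(V_0)\succeq0$. Apply Proposition~\ref{p:step} to $Y_1,\ldots,Y_m$ in turn, conditioning on the earlier blocks. The existence of a suitable $\ell_i$ is a semialgebraic condition on $Y_1,\ldots,Y_i$, so Fubini's theorem applies. Except with probability $me^{-\beta^2/2}\le e^{-\beta^2/4}$, we obtain a state $(\ell,b_m)$ of level $m$ with $\ell(V_m)\succeq0$ and
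\[
b_m=\sum_{i=1}^mT^{m-i}Y_ix_i+T^mb_0=\frac{B_0T^m}{\sqrt n}\,\big(Xw(\omega)-y\big).
\]
Use~\eqref{eq:state} with $r=1,2$, together with $\Tr M\le\sqrt n\|M\|_2$ for $M\in\symm_n$. Since $T^m\ge n^{A+2}$, we get
\begin{equation}\label{eq:res}
\|\ell(y-Xw)\|_2\le\sqrt n\Big(\frac{100}T\Big)^m\le n^{-A-1},\qquad\ell(\|y-Xw\|_2^2)\le n^{3/2}\Big(\frac{100}T\Big)^{2m}\le n^{-A-1}.
\end{equation}

The batches are independent, so they all fail with probability at most $\exp(-pT^{-12}/(8m))$. The ball $\|y\|_2^2\le n$ has an $n^{-A-1}$-net with $\exp(O(n\log n))$ points. Now $pT^{-12}=T^{13}p/n^\delta$ and $p/n^\delta\ge n$. So, with probability at least $1-\exp(-p/n^\delta)$, every net point has a successful batch. If $y'$ is within $n^{-A-1}$ of the net point $y$, expanding the square and using~\eqref{eq:res} gives
\[
\ell(\|y'-Xw\|_2^2)\le n^{-A-1}+3n^{-2A-2}\le n^{-A}.\qedhere
\]
\end{proof}

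Theorem~\ref{th:main} follows from Proposition~\ref{p:iter} and~\eqref{eq:feas}. We also obtain a statement about the smallest $k$-sparse eigenvalue of $X^TX$, whose true value is $(1-o(1))n$ when $k\log p=o(n)$.

\begin{corollary}
Let $\delta,A,n,k,p$ and $X$ be as in Theorem~\ref{th:main}. Let $\mathcal Z\subset\symm_p$ be defined, with auxiliary variables, by a fixed linear matrix inequality of size at most $\exp(n^{\delta/25})$. Suppose that $\mathcal Z$ contains $xx^T$ for every unit vector with $\Card(x)\le k$. Then $\inf_{Z\in\mathcal Z}\Tr(X^TXZ)\le n^{-A}$ with probability at least $1-\exp(-p/n^\delta)$.
\end{corollary}
\begin{proof}
Let $\alpha\ge1$ be the common norm of the vectors in $\mathcal W$, and let $V(w)$ be a value of the matrix inequality witnessing $ww^T/\alpha^2\in\mathcal Z$. Apply Proposition~\ref{p:iter} with $y=0$ and take $Z=\ell(ww^T)/\alpha^2$.
\end{proof}

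\section{Branch-and-Bound}\label{s:bb}
A node of the search tree is a pair of disjoint index sets $(I,J)$, listing the variables selected and excluded so far. Its feasible vectors satisfy $w_J=0$ and $|I\cup\mathrm{supp}(w)|\le k$. The root is $(\emptyset,\emptyset)$, and branching on a free index $i$ creates $(I\cup\{i\},J)$ and $(I,J\cup\{i\})$. The choice of $i$ may depend on the data in any way.

Each pair $(I,J)$ may have its own relaxation $\cK_{I,J}$, fixed in advance. It only has to contain $(w,ww^T)$ for the feasible vectors of that node with $\|w\|_\infty\le1$. We say that a tree \emph{certifies $\tau$} if each leaf either has a determined support, meaning $|I|=k$ or $|J|\ge p-k$, or satisfies $\psi_{\cK_{I,J}}(X,y)>\tau$. A solver that discards a node when its bound reaches a fraction $\theta\in(0,1]$ of the incumbent value produces a tree certifying every $\tau<\theta\psi(k)$. This remains true if it is given the optimal solution at the start.

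\begin{theorem}\label{th:bb}
Fix $\gamma,\epsilon\in(0,1)$ and $A\ge2$, and let $n$ be large enough. Suppose that
\[
n^{1/2+\gamma}\le k\le n,\qquad n^{1+\gamma}\le p\le n^A,
\]
and that all relaxations $\cK_{I,J}$ have size at most $\exp(n^{\epsilon\gamma/75})$. With probability at least $1-e^{-n}$ over a Gaussian design $X$, for every $y$ with $\|y\|_2^2\le n$, every tree certifying $n^{-A}$ has at least $\binom pk^{1-\epsilon}$ leaves.
\end{theorem}
\begin{proof}
Put $\delta=\epsilon\gamma/3$, $k_0=\lceil n^{(1+\delta)/2}\rceil$ and $q=\lfloor pn^{-2\delta}\rfloor$. For large $n$ we have $k\le q\le p/4$. Call a node \emph{shallow} if $|I|\le k-k_0$ and $|I|+|J|\le q$. Such a node does not have a determined support.

At a shallow node, set to zero the entries of $w$, and the rows and columns of $W$, indexed by $I\cup J$. This turns $\cK_{I,J}$ into a relaxation of the same size for cardinality $k_0$, on at least $p/2\ge n^{1+\delta}$ variables. By Theorem~\ref{th:main}, $\psi_{\cK_{I,J}}(X,y)\le n^{-A}$ for all $y$ with $\|y\|_2^2\le n$, except with probability $\exp(-p/(2n^\delta))$. There are at most $(2p+1)^q=\exp(o(p/n^\delta))$ shallow nodes. So, with probability at least $1-e^{-n}$, none of them can be a leaf, for any $y$.

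Every sequence of $q$ branching decisions with exactly $k-k_0$ selections is then a path in the tree. The number of leaves is thus at least
\[
\binom q{k-k_0}\ge(q/k)^{k-k_0}.
\]
Since $\log(p/k)\ge\gamma\log n$, we have $\log(q/k)\ge(1-2\epsilon/3-o(1))\log(p/k)$. The result follows from $k_0=o(k)$ and $\log\binom pk\le k\log(ep/k)=(1+o(1))k\log(p/k)$.
\end{proof}

For relaxations of polynomial size, $\epsilon$ is arbitrary. The speedup over complete enumeration is then at most $\binom pk^{o(1)}$.

\section{Tightness}\label{s:tight}
Neither exponent in the condition $\min\{k^2,p\}\ge n^{1+\delta}$ can be lowered. If $p\le n/2$, the constraint $W\succeq ww^T$ alone yields the ordinary least squares residual, which is of order $\sigma^2n$ in the linear model. To treat small $k$, we strengthen~\eqref{eq:basic} so that its $\ell_1$ constraint holds on every principal submatrix. Let
\[
\cK_0=\{(w,W):\ W\succeq ww^T,\ \ |W_{ij}|\le U_{ij}\mbox{ for all }i,j,\ \ U\preceq k\diag(W_{11},\ldots,W_{pp})\mbox{ for some }U\in\symm_p\}.
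\]
This set has size $O(p^2)$. It contains $(w,ww^T)$ for every $k$-sparse $w$, as one sees by taking $U_{ij}=|w_iw_j|$ and using the Cauchy--Schwarz inequality. Testing the last constraint on the indicator vector of an index set $S$ gives $\|W_{SS}\|_1\le k\Tr W_{SS}$. The next proof is the usual coherence argument, carried out inside $\cK_0$.

\begin{proposition}\label{p:tight}
Let $y=Xw^\star+e$ with $\Card(w^\star)\le k$. Suppose $\|X^TX/n-\idm\|_\infty\le1/(4k)$ and $\|X^Te\|_\infty\le\nu$. Then
\[
\psi_{\cK_0}(X,y)\ge\psi(k)-4k\nu^2/n.
\]
If $w^\star$ has $k$ nonzero entries, all larger than $4\nu\sqrt{2k}/n$ in magnitude, then a tree with $2k+1$ nodes and relaxations $\cK_0\cap\{w_J=0\}$ proves that the support of $w^\star$ is optimal.
\end{proposition}
\begin{proof}
Let $S$ be the support of $w^\star$ and $(w,W)\in\cK_0$. Put
\[
M=W-ww^T+(w-w^\star)(w-w^\star)^T\succeq0,\qquad a^2=\Tr M_{SS},\quad b^2=\Tr M_{S^cS^c},\quad r^2=a^2+b^2.
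\]
We have $\|M_{SS}\|_1\le ka^2$ because $|S|\le k$, and $\|M_{S^cS^c}\|_1\le kb^2$ because $M_{S^cS^c}=W_{S^cS^c}$. Let $P=X^TX/n-\idm$ and $\mu=1/(4k)$. For $i\in S$, the Cauchy--Schwarz inequality for $M$ gives $|\sum_{j\notin S}P_{ij}M_{ij}|\le\sqrt{M_{ii}}\,\mu\sqrt k\,b$. Summing over the four blocks,
\[
|\Tr(PM)|\le\mu k(a+b)^2\le r^2/2.
\]
Testing $M\succeq(w-w^\star)(w-w^\star)^T$ on sign vectors supported on $S$ and on $S^c$ gives $\|w-w^\star\|_1\le\sqrt k(a+b)\le\sqrt{2k}\,r$. Therefore
\[
f(w,W)=\|e\|_2^2-2e^TX(w-w^\star)+\Tr(X^TXM)\ge\|e\|_2^2-2\nu\sqrt{2k}\,r+\frac n2r^2.
\]
Minimizing over $r$ and using $\psi(k)\le\|e\|_2^2$ proves the first claim.

For the second, branch on the indices of $S$ in turn. At a node that excludes $i\in S$ we have $r\ge|w_i^\star|>4\nu\sqrt{2k}/n$, so the bound exceeds $\|e\|_2^2$. The only other leaf is $I=S$, whose value is at most $\|e\|_2^2$.
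\end{proof}

To compare the two regimes, let $X$ be Gaussian with $n^{1+\gamma}\le p\le n^A$. Let $w^\star$ have $k$ nonzero entries equal to $\pm1/(2\sqrt k)$, and let $e\sim\mathcal N(0,\idm/4)$. With high probability, $\|y\|_2^2\le n$, $\|X^TX/n-\idm\|_\infty=O(\sqrt{\log p/n})$ and $\|X^Te\|_\infty=O(\sqrt{n\log p})$.
\begin{itemize}
\item If $k\le c\sqrt{n/\log p}$ for a small constant $c$, the root bound from $\cK_0$ is $(1-o(1))\psi(k)$ and $2k+1$ nodes prove optimality.
\item If $n^{1/2+\gamma}\le k\le n^{1-\gamma}$, we still have $\psi(k)\sim n/4$, and the Lasso still recovers the support of $w^\star$ \citep{W09}. Yet any polynomial size relaxation returns at most $n^{-A}$, and any tree built on such relaxations needs $\binom pk^{1-o(1)}$ nodes to prove optimality.
\end{itemize}

Our negative results have three limits. They bound $\psi_\cK$ by $n^{-A}$ for every fixed $A$, and do not show that it is exactly zero. They concern branching on single variables. They also assume that the constraints of a relaxation do not depend on the data. By a union bound, the relaxation in Theorem~\ref{th:main} may be chosen after seeing the data from any fixed list of $\exp(p/(2n^\delta))$ candidates, with failure probability $\exp(-p/(2n^\delta))$. Constraints whose coefficients are arbitrary functions of $X$ and $y$ are not covered, and some such restriction is necessary, since the single cut $f(w,W)\ge\psi(k)$ is exact.

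\end{document}
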